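# Kronecker-structured Sparse Bayesian Learning Recovers Supports Quadratically Larger Than the Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a Kronecker-structured support can be identified from a single noisy measurement vector of length $\bar M$. With three or more modes and random factor dictionaries, the AM-KroSBL algorithm of He and Joseph recovers supports of size $\bar M^2$, up to logarithmic factors, at any fixed signal-to-noise ratio. The nonzero entries need random signs, but need not be Gaussian or have separable magnitudes. When their variances are separable, recovery is exact. In that case the cost function has only one local minimum below its value at the flat initialization, and the algorithm converges to it. With two modes, the attainable size is $\bar M^{3/2}$. Converse bounds show that no estimator and no Kronecker dictionary can improve these exponents. They also show that, for this task, a Kronecker dictionary is polynomially better than a dictionary with independent random columns.

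## I. Introduction

Separable basis expansions in channel estimation and imaging lead to the linear model
$$
y=Hx+n,\qquad H=\otimes_{i=1}^I H_i,\qquad H_i\in\mathbb C^{M\times N}, \tag{1}
$$
in which the support of $x$ is a product set $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_I$. The support lists the active angles, delays or frequencies, and is often the quantity of interest. If $|\mathcal S_i|=S$, there are $K=S^I$ nonzeros and $\bar M=M^I$ measurements. We ask how large $K$ can be.

Kronecker-structured sparse Bayesian learning (KroSBL) fits a Gaussian prior whose variances form a Kronecker product [1], [2]. He and Joseph [1] derived an expectation-maximization (EM) algorithm for it, called AM-KroSBL, and found that it outperforms classical SBL [3] in experiments. To explain this, they showed that local minima are sparse when there is no noise and $x$ is itself a Kronecker product, and they bounded the number of local minima. These results do not say whether the support is found. Moreover, the bound on the number assumes that any $\bar M$ columns of $H$ are independent. This fails for $I\ge2$ and $N>M\ge2$, because $M+1$ columns that differ only in their first index are dependent. Other guarantees for (1) rest on coherence or restricted isometry [4]–[6] and require $S<M$.

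Supports with more elements than the dictionary has rows can be found from many independent snapshots [7]. Finite-sample guarantees are known for constrained maximum likelihood and for nonnegative least squares [8], [9]. A closed-form estimator needs about $(S/M)^2\log N$ snapshots when each has its own sensing matrix [10]. Unfolding $y$ along one mode produces $M^{I-1}$ vectors that resemble snapshots [6]. However, they are correlated through the unknown supports of the other modes, and all modes share the same data. The closest results on this coupling concern the tensor normal model [11], [12]. They use geodesic convexity, which is lost once noise is added or the factors are tied to dictionaries.

*Our contributions:* We analyze KroSBL in the regime $S\gg M$, in which every mode is underdetermined even on the true support.

- *Convergence guarantee:* We describe the limit points of AM-KroSBL, including those on the boundary, for any number of inner sweeps (Proposition 1).
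- *Cost function analysis:* For incoherent deterministic dictionaries, every local minimum below the flat initialization estimates the signal covariance accurately. So does every limit point of the algorithm (Theorem 1).
- *Support recovery:* For random dictionaries, the support recovery rate tends to one up to $K=\bar M^{2-o(1)}$ if $I\ge3$, and up to $K=\bar M^{3/2-o(1)}$ if $I=2$ (Theorem 2). With separable variances and $I\ge3$, recovery is exact (Theorem 3).
- *Fundamental limits:* Both exponents are optimal over all Kronecker dictionaries and estimators. With independent random columns, the exponent is at most $2I/(I+1)$ (Theorem 4).

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm{Id}$ is the identity. For a $k\times k$ matrix, $\|B\|_\circ=\|B\|_F/\sqrt k$. This norm is multiplicative under $\otimes$. A subscript $-i$ denotes the Kronecker product over all modes except $i$. We put $L=M^{I-1}$ and $q=\min(N,M^2)$. The constants $C,c>0$ depend only on $I$ and may change between occurrences.

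## II. Kronecker-structured Sparse Bayesian Learning

### A. Signal model

Let $I\ge2$ and $M\le N$, and let the columns $h_{i,n}$ of $H_i$ have unit norm. The noise is $\mathcal{CN}(0,\sigma^2\mathrm{Id})$ and independent of $x$, with $\sigma^2>0$ known.

For $j=(j_1,\dots,j_I)$, let $x_j=a_j\xi_j$ with deterministic $a_j\in\mathbb C$. The real and imaginary parts of the $\xi_j$ are independent, centered and sub-Gaussian, and $\mathbb E|\xi_j|^2=1$. Random signs, QPSK symbols and Gaussians are examples.

We write $p_j=|a_j|^2$ and normalize $\sum_jp_j=\bar M$, so the signal-to-noise ratio is $\sigma^{-2}$. The signal covariance is $R=H\operatorname{diag}(p)H^{\mathsf H}$. The power profile of mode $i$ is
$$
\gamma_i^*[n]=\frac1L\sum_{j:\,j_i=n}p_j,\qquad \|\gamma_i^*\|_1=M. \tag{2}
$$
Set $A_i^*=H_i\operatorname{diag}(\gamma_i^*)H_i^{\mathsf H}$ and $A^*=\otimes_iA_i^*$. If $p$ is a Kronecker product, then $R=A^*$.

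### B. Cost function and AM-KroSBL

For $\gamma=\otimes_i\gamma_i$ with $\gamma_i\ge0$, let $A_i=H_i\operatorname{diag}(\gamma_i)H_i^{\mathsf H}$, $A=\otimes_iA_i$ and $\Sigma=\sigma^2\mathrm{Id}+A$. The KroSBL cost is
$$
\mathcal L(\gamma)=\log\det\Sigma+y^{\mathsf H}\Sigma^{-1}y. \tag{3}
$$
We identify tuples of factors that have the same product, and write $\nabla_i\mathcal L$ for the gradient in $\gamma_i$. A point is a *fixed point* if $\gamma_i[n]\,[\nabla_i\mathcal L]_n=0$ for all $i,n$. It is a *KKT point* if also $\nabla_i\mathcal L\ge0$ for all $i$. Local minima are KKT points.

Let $w=\Sigma^{-1}y$, and let $h_j$ be column $j$ of $H$. The E-step of AM-KroSBL [1] computes the posterior second moments
$$
d_j=\gamma_j(1-\gamma_jg_j),\qquad g_j=h_j^{\mathsf H}(\Sigma^{-1}-ww^{\mathsf H})h_j. \tag{4}
$$
The M-step starts at $\hat\gamma=\gamma$ and lowers $Q(\hat\gamma)=\sum_j(\log\hat\gamma_j+d_j/\hat\gamma_j)$. It makes one or more sweeps over $i=1,\dots,I$ of the exact block update
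$$
\hat\gamma_i[n]\leftarrow\hat\gamma_i[n]\;\operatorname{avg}_{j:\,j_i=n}\,(d_j/\hat\gamma_j). \tag{5}
$$
We omit the normalization of the factors, which does not affect their product.

The *flat initialization* $\gamma^{\rm flat}$ has all entries equal to $(\|y\|^2-\bar M\sigma^2)_+/N^I$. Define
$$
\mathcal W=\{\gamma:\mathcal L(\gamma)\le\mathcal L(\gamma^{\rm flat})\}. \tag{6}
$$
A *KroSBL solution* is either a KKT point in $\mathcal W$, or a limit point of AM-KroSBL started at a positive point of $\mathcal W$. This includes the global minimizers of $\mathcal L$ and the limit points reached from $\gamma^{\rm flat}$.

## III. Theoretical Analysis of KroSBL

### A. Convergence property of AM-KroSBL

The updates are multiplicative, so a fixed point on the boundary need not be a KKT point. The following result supplies the sign information that we need there.

**Proposition 1.** Run AM-KroSBL from a positive point with cost below $\mathcal L(0)$, and let $\Omega$ be the set of its limit points.

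1. $\Omega$ is a nonempty, compact, connected set of fixed points.
2. For every mode $i$ and every $v\in\mathbb R^N_{\ge0}$, some point of $\Omega$ satisfies $v^{\mathsf T}\nabla_i\mathcal L\ge0$.
3. For Lebesgue-almost every $y$, the vector $w=\Sigma^{-1}y$ is constant on $\Omega$, whatever the starting point.

*Proof:* See Appendix A.

### B. Local minima of the KroSBL cost function

Let $\lambda\ge2$ and $\varepsilon_0=\sqrt{q/\bar M}$. We use three assumptions.

- **(A1)** The quantities $\sigma^2$, $\sigma^{-2}$, $\log N$, $\|R\|$ and the sub-Gaussian norms of the $\xi_j$ are at most $\lambda$.
- **(A2)** $|h_{i,n}^{\mathsf H}h_{i,m}|^2\le\lambda/M$ for $n\ne m$, and any $M$ columns of $H_i$ form a matrix of squared norm at most $\lambda$.
- **(A3)** $\varepsilon:=\|R-\mathrm{Id}\|_\circ+\max_i\|\frac MNH_iH_i^{\mathsf H}-\mathrm{Id}\|_\circ+\varepsilon_0\le\lambda^{-C_0}$, where $C_0=C_0(I)$ is sufficiently large.

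Assumption (A3) reflects that many more than $M$ atoms are active in each mode.

**Theorem 1.** Let $I\ge3$ and assume (A1)–(A3). With probability at least $1-Ce^{-M}$, every KroSBL solution satisfies
$$
\|A-A^*\|_\circ\le\lambda^C\big(\varepsilon_0+\|R-A^*\|_\circ\big). \tag{7}
$$

*Proof:* See Appendix B.

The first term is the parametric rate for $q$ unknowns per mode. The second is the price of nonseparable magnitudes. No sparsity or size constraint is imposed on $\gamma$. This is the main difficulty: a few very large hyperparameters raise the cost only logarithmically, so they must be excluded through stationarity.

### C. Support recovery with random dictionaries

In this subsection, all $h_{i,n}$ are independent and uniform on the unit sphere, and independent of the signal and noise. The vector $p$ has a fixed support $\mathcal S_1\times\dots\times\mathcal S_I$, with $M\le|\mathcal S_i|=S\le N/2$. Its nonzero entries are arbitrary within a factor $\kappa$ of each other, so $M/(\kappa S)\le\gamma_i^*[n]\le\kappa M/S$ on $\mathcal S_i$.

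Let $\Lambda\ge2$ bound $\log N$, $\kappa$, $\sigma^{\pm2}$ and the sub-Gaussian norms. If $I=2$, let it also bound $N/S$.

Given a solution, scale each factor to $\|\gamma_i\|_1=M$ and prune the entries below $M/(2\kappa S)$. Let $\hat{\mathcal S}$ be the product of the remaining supports. As in [1], the support recovery rate is $\mathrm{SRR}=|\hat{\mathcal S}\cap\mathcal S|/|\hat{\mathcal S}\cup\mathcal S|$.

**Theorem 2.** Let $I\ge2$ and $S\log^2(eN/S)\le cM^2$. With probability at least $1-1/N$, every KroSBL solution satisfies
$$
\mathrm{SRR}\ \ge\ 1-\Lambda^C\Big(\frac MS+\frac{S\min(N,M^2)}{M^{I+1}}\Big). \tag{8}
$$

*Proof:* See Appendix C.

Suppose that $N$ is polynomial in $M$, and that $\kappa$, $\sigma$ and the sub-Gaussian norms are fixed. For $I\ge3$, the SRR then tends to one throughout the range $M\,\mathrm{polylog}\,M\le S\le M^2/\mathrm{polylog}\,M$. For $I\ge4$ and $N=2S$, one can take $S=cM^2$, so that $K$ is a constant multiple of $\bar M^2$. For $I=2$ and $N=2S$, the range ends at $S=M^{3/2}/\mathrm{polylog}\,M$.

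**Theorem 3.** Let $I\ge3$, let $p$ be a Kronecker product, and suppose that $S\ge\Lambda^CM$ and $N\le M^2/\Lambda^C$. With probability at least $1-1/N$:

1. $\mathcal W$ contains exactly one KKT point, namely the global minimizer of $\mathcal L$.
2. AM-KroSBL converges to it from every positive point of $\mathcal W$.
3. Its pruned support equals $\mathcal S$.

*Proof:* See Appendix D.

For comparison, the local minima of classical SBL are attained with at most $\bar M$ nonzeros in the real case [3]. Our results concern the support and the power profiles. The entries of $x$ cannot in general be recovered when $K>\bar M$.

### D. Fundamental limits

Let $N\ge2S$, and let the nonzero entries of $x$ be i.i.d. $\mathcal{CN}(0,\bar M/K)$. Call an estimator *reliable* if $\mathbb E\,\mathrm{SRR}\ge7/8$ for every product support with $|\mathcal S_i|=S$. The estimator may know $H$, $S$ and $\sigma$.

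**Theorem 4.** Suppose that a reliable estimator exists.

1. If $H$ is any Kronecker dictionary with unit-norm columns, then
$$
S\le8\min\Big\{1+M^2\log(1+2\bar M/\sigma^2),\ M^{(I+1)/2}\Big\}. \tag{9}
$$
2. If instead $H\in\mathbb C^{\bar M\times N^I}$ has i.i.d. unit-norm columns, and the expectation includes $H$, then
$$
K\le(2\bar M/\sigma^2)^{2I/(I+1)}. \tag{10}
$$

*Proof:* See Appendix E.

At a fixed signal-to-noise ratio and with $N=2S$, the largest recoverable support therefore has size $\bar M^{\alpha+o(1)}$, with $\alpha$ as follows.

| Dictionary and estimator | $I=2$ | $I\ge3$ |
|---|---|---|
| Random Kronecker dictionary, AM-KroSBL | $3/2$ | $2$ |
| Any Kronecker dictionary, any estimator | $\le3/2$ | $\le2$ |
| I.i.d. columns, any estimator | $\le4/3$ | $\le2I/(I+1)$ |

## IV. Conclusion

With three or more modes, one measurement vector determines a product support whose size is nearly the square of its length. AM-KroSBL attains the optimal exponent for every number of modes, without modification. The Kronecker structure of the dictionary contributes to this gain, since independent random columns cannot match it.

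We have not optimized the logarithmic factors or bounded the number of iterations. Local minima outside $\mathcal W$, and the SVD-based algorithm of [1], are not covered.

## Appendix A: Proof of Proposition 1

Let $\gamma,\gamma'$ be consecutive EM iterates, with $r$ the iteration index. Limits are taken as $r\to\infty$.

*Part 1.* The EM inequality gives $\mathcal L(\gamma')-\mathcal L(\gamma)\le Q(\gamma')-Q(\gamma)\le0$. Also,
$$
\mathcal L(\gamma)\ge(\bar M-1)\log\sigma^2+\log(\sigma^2+\|\gamma\|_\infty).
$$
Hence $\gamma$ and $g$ stay bounded, and the decreases of $Q$ are summable over $r$. The posterior variance of $x_j$ is at least $(\gamma_j^{-1}+\sigma^{-2})^{-1}$, so $d_j/\gamma_j$ is bounded above and away from zero.

An update (5) that multiplies $\hat\gamma_i[n]$ by $z_n$ lowers $Q$ by $N^{I-1}\sum_n(z_n-1-\log z_n)$. Thus the multipliers of the first sweep tend to one. By (4) and (5),
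$$
\sum_{j:\,j_i=n}\gamma_jg_j=\gamma_i[n]\,[\nabla_i\mathcal L]_n\to0,
$$
so every limit point is a fixed point.

These sums are also the partial derivatives of $Q$ at $\gamma$ in the variables $\log\hat\gamma_i[n]$. The array $\log\hat\gamma$ ranges over a linear space. On this space, $Q$ is convex, and it is uniformly strongly convex within unit distance of $\log\gamma$. All inner iterates have $Q(\hat\gamma)\le Q(\gamma)$, so $\hat\gamma_j/\gamma_j\to1$ uniformly over the inner loop. In particular, $\gamma'-\gamma\to0$. A bounded sequence with this property has a compact, connected limit set.

*Part 2.* Fix $i$. Let $G$ denote the geometric mean of the entries of a vector, and put $\theta_n=1/(\gamma_i[n]G(\gamma_{-i}))$. This depends only on the product $\gamma$.

Let $\hat\gamma$ be the inner iterate just after the last update of mode $i$. Let $\rho$ be the entrywise ratio $\gamma_{-i}/\hat\gamma_{-i}$ divided by its geometric mean. Then $\rho\to1$ entrywise, and $\operatorname{avg}\rho\ge1$ by the AM–GM inequality. With averages over the slice $j_i=n$, (4) and (5) give
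$$
\theta_n/\hat\theta_n=\operatorname{avg}[\rho(1-\gamma g)]\ge1-s_n,\qquad s_n:=\operatorname{avg}[\rho\gamma g]\to0.
$$
Moreover, $\theta_ns_n=\alpha_r(\bar g_n+o(1))$, where
$$
\bar g=\frac{\nabla_i\mathcal L}{\|\gamma_{-i}\|_1},\qquad \alpha_r=\frac{\operatorname{avg}\gamma_{-i}}{G(\gamma_{-i})}\ge1 .
$$
The vector $\bar g$ is a bounded continuous function of $\gamma$ on the initial sublevel set, which excludes $0$.

After any block update, $\sum_jd_j/\hat\gamma_j=N^I$. Therefore $\theta'=e^{\beta_r}\hat\theta$, where $\beta_r=(Q(\hat\gamma)-Q(\gamma'))/N^I\ge0$ is summable. For $V_r=v^{\mathsf T}\theta$, we obtain
$$
V_{r+1}\le e^{\beta_r}\big(V_r+\alpha_r(v^{\mathsf T}\bar g+o(1))\big).
$$
If $\limsup v^{\mathsf T}\bar g<0$, then $V_r$ eventually becomes negative, which is impossible. A convergent subsequence attaining the upper limit gives the claim.

*Part 3.* The set $Z$ of tuples $(\gamma_1,\dots,\gamma_I,y)$ that satisfy the fixed-point conditions is semialgebraic. Partition it into finitely many smooth semialgebraic manifolds on which the supports of the $\gamma_i$ are constant [13].

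On each piece, the fixed-point conditions give $\mathrm d\mathcal L=2\operatorname{Re}(w^{\mathsf H}\mathrm dy)$. Taking the exterior derivative shows that the symplectic form $\operatorname{Re}(\mathrm dw^{\mathsf H}\wedge\mathrm dy)$ pulls back to zero. Hence the map to $(y,w)\in\mathbb C^{2\bar M}$ has real rank at most $2\bar M$ on each piece.

The image of $Z$ is thus a semialgebraic set whose dimension is at most that of the $y$-space. Its fiber over $y$ is finite outside a null set [13]. For such $y$, the continuous function $w$ takes finitely many values on the connected set $\Omega$, so it is constant there. ∎

## Appendix B: Proof of Theorem 1

Write $a\lesssim b$ for $a\le\lambda^Cb$. By choosing $C_0$ last, any quantity that is $\lesssim\varepsilon$ can be made smaller than any fixed power of $1/\lambda$. Put $P=\Sigma^{-1}$. We start with a uniform concentration bound.

**Lemma 1.** Let $y=F\zeta\in\mathbb C^{\bar M}$, where $\|F\|\lesssim1$ and the entries of $\zeta$ satisfy the conditions on the $\xi_j$. Let $B(t)$, $t\in\mathcal T\subset\mathbb R^D$, be Hermitian matrices with $\|B(t)\|\le b$, where $M\le D\le C\bar M$. Suppose that their entries are ratios of polynomials of degree at most $C\bar M$, with denominators positive on $\mathcal T$. With probability at least $1-e^{-M}$, for all $t\in\mathcal T$,
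$$
\big|\operatorname{tr}\big(B(t)(yy^{\mathsf H}-\mathbb Eyy^{\mathsf H})\big)\big|\lesssim\sqrt D\,\|B(t)\|_F+Db. \tag{11}
$$

*Proof:* For a fixed $B$, the Hanson–Wright inequality [14] bounds the left side by $\lambda^C(\sqrt u\|B\|_F+u\|B\|)$, with probability at least $1-2e^{-u}$. In particular, $\|y\|^2\lesssim\bar M$.

Round the real and imaginary parts of the entries of $B(t)$ to a grid of mesh $b/\bar M^2$. The result is determined by the signs of $O(\bar M^4)$ polynomials in $t$. By Warren's bound [15], $s$ polynomials of degree at most $k$ in $D$ variables have at most $(Csk)^D$ sign patterns. So at most $\bar M^{CD}$ grid cells occur.

Apply the Hanson–Wright inequality to one matrix $B(t)$ from each cell, with $u=CD\log\bar M$. Two matrices in the same cell differ by at most $2b/\bar M$ in Frobenius norm, which changes the left side of (11) by $\lesssim b$. ∎

Each $A_i$ lies in a real linear space of dimension at most $q$. Hence the lemma applies, with $D=O(q)$, to the bounded families built from the $A_i$ and $P$ below. With $D=4M$, it also gives, for all unit vectors $u,v$ and any ordering of the modes,
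$$
y^{\mathsf H}(uu^{\mathsf H}\otimes\mathrm{Id})y\lesssim L,\qquad y^{\mathsf H}(uu^{\mathsf H}\otimes vv^{\mathsf H}\otimes\mathrm{Id})y\lesssim M^{I-2}+M. \tag{12}
$$
We work on the intersection of these boundedly many events.

**Step 1: On $\mathcal W$, most eigenvalues of each factor are close to one.**

Let $t_k$ be the eigenvalues of $A$, and put $z_k=(\sigma^2+1)/(\sigma^2+t_k)$ and $B=P-(\sigma^2+1)^{-1}\mathrm{Id}$. Let $\mathcal L_0$ be the value of (3) with $A$ replaced by $\mathrm{Id}$. Lemma 1 and $\|R-\mathrm{Id}\|_\circ\le\varepsilon$ give, for every $\gamma$,
$$
\Big|\frac{\mathcal L-\mathcal L_0}{\bar M}-\operatorname{avg}_k(z_k-1-\log z_k)\Big|\lesssim\varepsilon\|B\|_\circ+\varepsilon^2 .
$$
We use the bounds
$$
\frac{(z-1)^2}{2\max(z,1)}\le z-1-\log z\le\frac{(z-1)^2}{z}.
$$
They show that the average is $\gtrsim\|B\|_\circ^2$ and $\lesssim\|A-\mathrm{Id}\|_\circ^2$.

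Lemma 1 also gives $|\|y\|^2/\bar M-\sigma^2-1|\lesssim\varepsilon_0$. So $\gamma^{\rm flat}$ is positive and satisfies $\|A-\mathrm{Id}\|_\circ\lesssim\varepsilon$, whence $\mathcal L(\gamma^{\rm flat})-\mathcal L_0\lesssim\bar M\varepsilon^2$. Consequently, $\|B\|_\circ\lesssim\varepsilon$ throughout $\mathcal W$.

Let $\rho(t)=\min(|\log t|,1)$, with $\rho(0)=1$. Since $\rho(t_k)\lesssim|z_k-1|$, we have $\mathbb E\rho(\prod_i\alpha_i)^2\lesssim\varepsilon^2$, where the $\alpha_i$ are independent, uniformly chosen eigenvalues of the $A_i$. For each $i$, some value $c_i>0$ of $\prod_{l\ne i}\alpha_l$ therefore satisfies $\mathbb E\rho(c_i\alpha_i)^2\lesssim\varepsilon^2$. Taking expectations in
$$
\rho\Big(\prod_ic_i\Big)\le\sum_i\rho(c_i\alpha_i)+\rho\Big(\prod_i\alpha_i\Big)
$$
gives $\rho(\prod_ic_i)\lesssim\varepsilon$. We can thus rescale the factors, keeping their product, so that
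$$
\mathbb E\rho(\alpha_i)^2\lesssim\varepsilon^2\quad\text{for all }i. \tag{13}
$$
In particular, $0\notin\mathcal W$. Also, the fraction of eigenvalues of each $A_i$ outside $[1/2,2]$ is at most $\omega:=\lambda^C\varepsilon^2$.

**Step 2: Fixed points in $\mathcal W$ have no large hyperparameters.**

Consider mode 1, and put $\tau=\|\gamma_1\|_\infty$ and $m=\|\gamma_1\|_1/M=\operatorname{tr}A_1/M$. Coherence gives $\|A_1\|_\circ^2\le\tau m+\lambda m^2$. The Cauchy–Schwarz inequality gives $m\le2+\sqrt\omega\|A_1\|_\circ$. Since $\omega\lambda\le1/16$, these imply the first bound in
$$
m\le4+2\omega\tau,\qquad\|A_1\|\le\lambda(\tau+m). \tag{14}
$$
The second follows from (A2) by sorting the entries of $\gamma_1$ into blocks of $M$. Both bounds also hold for any nonnegative vector dominated by $\gamma_1$, with its own $\tau$, $m$ and matrix.

Let $h$ be an atom of weight $\tau$. Let $(b_k,e_k)_{k\le L}$ be the eigenpairs of $A_{-1}$, and put $y_k=(\mathrm{Id}\otimes e_k^{\mathsf H})y$. For $b\ge0$, define
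$$
\ell(b)=\tau b\,h^{\mathsf H}(\sigma^2\mathrm{Id}+bA_1)^{-1}h,\qquad u(b)=\sqrt{\tau b}\,(\sigma^2\mathrm{Id}+bA_1)^{-1}h .
$$
The fixed-point condition for this atom reads
$$
\sum_k\ell(b_k)=\sum_k|u(b_k)^{\mathsf H}y_k|^2. \tag{15}
$$
Differentiation gives $b\,\ell'(b)=\sigma^2\|u(b)\|^2$ and $\|b\,u'(b)\|\le\|u(b)\|/2$. Also, $0\le\ell\le1$. The function $u$ vanishes at $0$, and at infinity because $h$ lies in the range of $A_1$.

Put $b_0=2^{1-I}$ and $\nu=1-\ell(b_0)$. By coherence, $h^{\mathsf H}(A_1-\tau hh^{\mathsf H})h\le\lambda m$. The Sherman–Morrison formula and the inequality $h^{\mathsf H}X^{-1}h\ge1/(h^{\mathsf H}Xh)$ for $X\succ0$ then yield
$$
\nu\le(\sigma^2/b_0+\lambda m)/\tau .
$$
At least $(1-I\omega)L$ of the $b_k$ are at least $b_0$. So the left side of (15) is at least $(1-I\omega)(1-\nu)L$.

For the right side, we use
$$
\Big|\frac{\mathrm d}{\mathrm db}|u^{\mathsf H}y_k|^2\Big|\le\frac{|u^{\mathsf H}y_k|^2+|b\,u'^{\mathsf H}y_k|^2}{b}.
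$$
Integrate this over $[b_0,\infty)$ if $b_k\ge b_0$, and over $[0,b_0]$ otherwise. Let $Y$ have columns $y_k$, and let $Y_<$ contain those with $b_k<b_0$. Summing under the integrals bounds the right side of (15) by
$$
2\|Y\|^2\int_{b_0}^\infty\|u\|^2\frac{\mathrm db}b+2\|Y_<\|^2\int_0^{b_0}\|u\|^2\frac{\mathrm db}b\ \le\ \frac2{\sigma^2}\big(\nu\|Y\|^2+\|Y_<\|^2\big).
$$

By (12), $\|Y\|^2\lesssim L$. If $b_k<b_0$, then one of the eigenvalues whose product is $b_k$ is below $1/2$. The factors have at most $I\omega M$ such eigenvalues in total. Summing (12) over their eigenvectors gives
$$
\|Y_<\|^2\lesssim\omega M(M^{I-2}+M)\lesssim\omega L .
$$
This is the only place in this appendix where $I\ge3$ is used.

Now (15) gives $(1-I\omega)(1-\nu)\lesssim\nu+\omega$, so $\nu\gtrsim1$. Thus $\tau\lesssim1+m\lesssim1+\omega\tau$, and hence $\tau\lesssim1$. The same argument applies to each mode. With (13) and (14), we conclude that
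$$
\|A_i\|\lesssim1,\qquad\|A_i-\mathrm{Id}\|_\circ\lesssim\varepsilon. \tag{16}
$$

**Step 3: KKT points.**

Rescale the factors to have equal traces, which preserves (16). Then $A_i$ equals $(\operatorname{tr}A/\bar M)^{1/I-1}$ times the normalized partial trace of $A$ over the other modes. The normalized partial trace is a contraction for $\|\cdot\|_\circ$. Hence any two products that satisfy (16), scaled in this way, obey
$$
\max_i\|A_i-A_i'\|_\circ\lesssim\|A-A'\|_\circ. \tag{17}
$$
The matrix $A_i^*$ is the normalized partial trace of $R$, so $A^*$ is such a product.

Let $E=A^*-A$. Let $T_i$ be the product $A$ with its $i$th factor replaced by $A_i^*-A_i$, and put $F_i(A)=\operatorname{tr}(PEPT_i)/\bar M$. Expanding $A^*$ around $A$ and using (16) and (17), we get
$$
\|T_i\|_\circ\lesssim\|E\|_\circ,\qquad\Big\|E-\sum_iT_i\Big\|_\circ\lesssim\varepsilon\|E\|_\circ.
$$
Since $\lambda^{-C}\mathrm{Id}\preceq P\preceq\lambda\,\mathrm{Id}$, it follows that
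$$
\sum_iF_i(A)\gtrsim\|E\|_\circ^2. \tag{18}
$$

At a fixed point, $\gamma_i^{*\mathsf T}\nabla_i\mathcal L=\operatorname{tr}(PT_iP(\Sigma-yy^{\mathsf H}))$. Furthermore,
$$
\Sigma-yy^{\mathsf H}=-E-(R-A^*)-(yy^{\mathsf H}-\mathbb Eyy^{\mathsf H}).
$$
Put $\delta=\varepsilon_0+\|R-A^*\|_\circ$. Lemma 1, applied to $PT_iP$, shows that
$$
\gamma_i^{*\mathsf T}\nabla_i\mathcal L\ge0\quad\Longrightarrow\quad F_i(A)\lesssim\delta\|E\|_\circ+\delta^2. \tag{19}
$$
At a KKT point this holds for every $i$, and (18) gives $\|E\|_\circ\lesssim\delta$.

**Step 4: Limit points.**

By Proposition 1, $\Omega$ consists of fixed points in $\mathcal W$. Since $y$ has a density, $w$ is almost surely constant on $\Omega$. If $A$ and $A'$ correspond to two points of $\Omega$, then $Aw=y-\sigma^2w=A'w$. Thus $y^{\mathsf H}By=0$ for $B=P(A-A')^2P$.

This matrix satisfies $\operatorname{tr}(B\,\mathbb Eyy^{\mathsf H})\gtrsim\|A-A'\|_F^2$, $\|B\|_F\lesssim\|A-A'\|_F$ and $\|B\|\lesssim1$. Lemma 1 therefore gives $\|A-A'\|_\circ\lesssim\varepsilon_0$.

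Changing the four matrices in $F_i$ one at a time, and using (16) and (17), we get
$$
|F_i(A)-F_i(A')|\lesssim\varepsilon_0(\|E\|_\circ+\varepsilon_0).
$$
For each $i$, part 2 of Proposition 1 provides a point $A'$ at which the premise of (19) holds. The conclusion of (19) then holds at $A$ for all $i$, and (18) gives (7). ∎

## Appendix C: Proof of Theorem 2

We take $\lambda$ to be a fixed power of $\Lambda$. We may assume that $\varphi:=M/S+Sq/M^{I+1}$ is smaller than any required power of $1/\lambda$, since (8) is otherwise trivial. Then $M$ and $S$ exceed any required power of $\lambda$. Each event used below fails with probability at most $N^{-5}$.

**Step 1: The dictionaries.**

Two independent atoms satisfy $\mathbb P(|h^{\mathsf H}h'|^2>t)=(1-t)^{M-1}$. A fixed set of $M$ columns has norm above $C+t/\sqrt M$ with probability at most $2e^{-ct^2}$ [14]. Union bounds give (A2), with $C\log N$ in place of $\lambda$. Splitting each $\mathcal S_i$ into blocks of at most $M$ indices gives $\|R\|\le\kappa(C\log N)^I$, so (A1) holds.

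For an atom $h$, put $Z=Mhh^{\mathsf H}-\mathrm{Id}$. Then $\mathbb EZ=0$ and $\|Z\|_F^2=M(M-1)$. Write $h=\zeta/\|\zeta\|$ with $\zeta\sim\mathcal{CN}(0,\mathrm{Id})$. For Hermitian $B$ with traceless part $B_0$, we have $\operatorname{tr}(ZB)=\mathbb E[\zeta^{\mathsf H}B_0\zeta\mid h]$. Jensen's inequality therefore gives the sub-exponential bound
$$
\|\operatorname{tr}(ZB)\|_{\psi_1}\le C\|B\|_F. \tag{20}
$$

We now use [16, Eq. (3.9)]; the idea of applying restricted isometry to centered outer products comes from [9]. The result concerns $N$ independent centered vectors of norm $\sqrt D$ in $\mathbb R^D$ whose one-dimensional marginals have bounded $\psi_1$-norms. After normalization, their restricted isometry constant of order $k\le\min(N,D)$ is at most
$$
C\sqrt{k/D}\,\log\big(eN/(k\sqrt{k/D})\big),
$$
with probability at least $1-Ce^{-c\sqrt k}$.

Take $D=M^2$ and $k=2S$. The maps $\Phi_iv=\sum_nv_nZ_{i,n}$ then satisfy
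$$
\tfrac34\|v\|^2\le\frac{\|\Phi_iv\|_\circ^2}{M-1}\le\tfrac54\|v\|^2\quad\text{for all $2S$-sparse }v\in\mathbb R^N. \tag{21}
$$
If $N\le cM^2$, we can take $k=N$, and (21) holds for all $v$.

**Step 2: The case $I\ge3$.**

Let $\pi_U$ be the marginal of the probability vector $p/\bar M$ on a set $U$ of modes. Expanding $R=\sum_j(p_j/\bar M)\otimes_i(\mathrm{Id}+Z_{i,j_i})$ gives one term $(\otimes_{i\in U}\Phi_i)\pi_U$ for each $U$, with identities in the remaining modes. By (21), its $\|\cdot\|_\circ$-norm is at most
$$
(2M)^{|U|/2}\|\pi_U\|\lesssim(M/S)^{|U|/2}.
$$
The same expansion and bounds hold for $A^*$, and the terms with $|U|\le1$ coincide. Hence
$$
\|R-\mathrm{Id}\|_\circ\lesssim\sqrt{M/S},\qquad\|R-A^*\|_\circ\lesssim M/S .
$$
Splitting the all-one vector into blocks of at most $S$ entries also gives $\|\frac MNH_iH_i^{\mathsf H}-\mathrm{Id}\|_\circ\lesssim\sqrt{M/S}$. Thus $\varepsilon^2\lesssim M/S+\varepsilon_0^2\le\varphi$, and (A3) holds.

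Scale each factor of a solution to $\|\gamma_i\|_1=M$. Theorem 1 and (17) give $\|A_i-A_i^*\|_\circ\lesssim\varepsilon_0+M/S$. Moreover, $\Phi_i(\gamma_i-\gamma_i^*)=M(A_i-A_i^*)$.

Under (21), an $S$-sparse $v^*$ and any $v$ with $\|v\|_1\le\|v^*\|_1$ satisfy $\|v-v^*\|\le C\|\Phi_i(v-v^*)\|_\circ/\sqrt M$ [17, Theorems 4.25 and 6.13]. Therefore,
$$
\|\gamma_i-\gamma_i^*\|^2\lesssim M(\varepsilon_0+M/S)^2\lesssim\varphi M^2/S .
$$
Each misclassified index contributes at least $M^2/(2\kappa S)^2$ to the left side. So each mode has at most $\lambda^C\varphi S$ such indices, and (8) follows.

**Step 3: The case $I=2$.**

Here the smallness of $\varphi$, together with $M\le S$ and $N\le\Lambda S$, forces $q=N$ and $N^2\le M^3$. Thus (21) holds for all $v$, and $\varepsilon^2,\omega\lesssim M/N$.

We show that on $\mathcal W$, in the scaling (13), the smallest eigenvalue of each $A_i$ is $\gtrsim1$. This suffices. In Step 2 of Appendix B, we can then take $b_0$ equal to this lower bound, so that $Y_<$ is empty, and all the other arguments apply unchanged.

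Suppose that $k\le M/(8\lambda)$ entries of $\gamma_i$ exceed $4$. The Gram matrix of their atoms is within squared Frobenius distance $k/8$ of the identity. So at least $k/2$ of its eigenvalues are at least $1/2$, and at least $k/2$ eigenvalues of $A_i$ exceed $2$. Hence $k\le2\omega M$. Since $2\omega M+1\le M/(8\lambda)$, at most $2\omega M$ entries exceed $4$ in total.

Set these entries to zero, and call the resulting vector and matrix $\gamma^\flat$ and $A^\flat\preceq A_i$. By (14), $\|A^\flat\|\lesssim1$. The difference $A_i-A^\flat$ has rank at most $2\omega M$, so interlacing and (13) give $\|A^\flat-\mathrm{Id}\|_\circ^2\lesssim M/N$. Taking the trace, and applying (21) to the traceless part, we obtain
$$
\|\gamma^\flat\|_1\ge M/2,\qquad\|\gamma^\flat\|\lesssim M/\sqrt N .
$$

For a unit vector $u$, we have $\mathbb P(|u^{\mathsf H}h|^2<t/M)\le t$. These events, indexed by $u$ and $t$, have VC dimension $O(M)$ [15]. By the VC inequality [14], each of them holds for at most $N(t+C\sqrt{M/N})$ atoms, simultaneously, with probability at least $1-e^{-M}$. The Cauchy–Schwarz inequality now gives
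$$
u^{\mathsf H}A_iu\ge\frac tM\Big(\frac M2-\lambda^CM\big(t+C\sqrt{M/N}\big)^{1/2}\Big).
$$
For $t$ equal to a sufficiently large fixed power of $1/\lambda$, the right side is at least $t/4$. ∎

## Appendix D: Proof of Theorem 3

Put $\eta=\sqrt{M/S}+\sqrt N/M$, which is smaller than any required power of $1/\lambda$. Note that $N/L\le\eta^2$, and that (21) holds for all $v$.

In this appendix, we scale the factors so that $\operatorname{tr}A_i=M$ for $i\ge2$. Since $R=A^*$, Theorem 1 and (17) show that every solution satisfies
$$
\|A_i-A_i^*\|_F\lesssim\sqrt{N/L}\le\eta. \tag{22}
$$
The matrix $A_i^*-\mathrm{Id}$ is a sum of independent centered matrices whose norms and total variance are at most $\kappa M/S$. The matrix Bernstein inequality [14] gives $\|A_i^*-\mathrm{Id}\|\lesssim\sqrt{M/S}$. So all solutions lie in the convex set $\mathcal N$ of feasible tuples $(A_i)$, in this scaling, with $\|A_i-\mathrm{Id}\|\le\lambda^C\eta$.

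**Step 1: Uniqueness and convergence.**

A *direction* is a tuple $\Delta=(\Delta_i)$ with $\Delta_i$ in the real span of the matrices $h_{i,n}h_{i,n}^{\mathsf H}$, and with $\operatorname{tr}\Delta_i=0$ for $i\ge2$. Put $|\Delta|^2=\sum_i\|\Delta_i\|_F^2$. For $|\Delta|=1$, write
$$
\otimes_i(A_i+t\Delta_i)=A+tT+t^2U+O(t^3).
$$
On $\mathcal N$, we have $\|T\|,\|U\|\lesssim1$ and $\|U\|_F^2\lesssim L/M$. When all $A_i=\mathrm{Id}$, the $I$ summands of $T$ are orthogonal and $\|T\|_F^2=L$. Hence $L/2\le\|T\|_F^2\le2L$ on $\mathcal N$.

The first derivative of $\mathcal L$ along $\Delta$ is
$$
\mathcal D(A,y)[\Delta]=\operatorname{tr}\big(PTP(\Sigma-yy^{\mathsf H})\big).
$$
The second derivative is
$$
\operatorname{tr}(PTPT)+2\operatorname{tr}\big((PTPTP-PUP)(yy^{\mathsf H}-\Sigma)\big).
$$
Its first term is $\gtrsim L$. In the second, the part $\mathbb Eyy^{\mathsf H}-\Sigma$ has norm $\lesssim\eta$ and contributes $\lesssim\eta(\|T\|_F^2+\sqrt{\bar M}\|U\|_F)\lesssim\eta L$. By Lemma 1, the fluctuation contributes $\lesssim\sqrt{NL}+N\lesssim\eta L$. Thus, for any two tuples in $\mathcal N$ with factorwise difference $\Delta=(A_i-\tilde A_i)$,
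$$
\mathcal D(A,y)[\Delta]-\mathcal D(\tilde A,y)[\Delta]\gtrsim L|\Delta|^2. \tag{23}
$$

By (23) and (21), $\mathcal N$ contains at most one KKT point, and at most one fixed point for each choice of supports. A global minimizer exists and is a KKT point in $\mathcal W$, which proves part 1. The limit set $\Omega$ is finite and connected, so it is a single point. By part 2 of Proposition 1, this point is a KKT point. This proves part 2. Denote the point by $\hat\gamma$, with matrices $\hat A_i$.

**Step 2: Removing one atom.**

We use a leave-one-out argument, in the manner of [18]. Fix $n$, and put $h=h_{1,n}$ and $s=\gamma_1^*[n]\lesssim M/S$. Write $y=y'+z$, where $z=h\otimes v$ is the contribution of the slice $j_1=n$. Given the dictionaries, $\mathbb Evv^{\mathsf H}=sA_{-1}^*$.

Let $A'$ be a global minimizer of the cost with data $y'$ and with the atom $h$ deleted. The pair $(A',y')$ is independent of $h$ and of the coefficients in this slice.

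The reduced model satisfies (A1)–(A3), with $2\lambda$ in place of $\lambda$, after its power is renormalized by a factor $1+O(\kappa/S)$. Appendix B does not use equality of the numbers of columns, so it applies to this model. As $s\lesssim\eta^2$, the point $A'$ satisfies (22). So does the point $\tilde A$ defined by
$$
\tilde A_1=A_1'+s\,hh^{\mathsf H},\qquad\tilde A_i=A_i'\quad(i\ge2).
$$
We claim that, for all unit directions,
$$
\big|\mathcal D(\tilde A,y)[\Delta]-\mathcal D(A',y')[\Delta]\big|\lesssim\eta LM/S. \tag{24}
$$
This is trivial if $s=0$. Otherwise, let $\tilde B$ and $B'$ be the matrices $PTP$ at $\tilde A$ and $A'$. The difference in (24) equals
$$
\operatorname{tr}\big((\tilde B-B')(\Sigma'-y'y'^{\mathsf H})\big)+\operatorname{tr}\big(\tilde B(s\,hh^{\mathsf H}\otimes A_{-1}'-zz^{\mathsf H})\big)-2\operatorname{Re}(z^{\mathsf H}\tilde By').
$$

For the first term, we have $\|\tilde B-B'\|\lesssim s$ and $\|\tilde B-B'\|_F\lesssim s\sqrt L$. Also, $\|\Sigma'-\mathbb Ey'y'^{\mathsf H}\|_F\lesssim\eta\sqrt L$ by (22). The Cauchy–Schwarz inequality and Lemma 1 bound this term by $\lambda^Cs\eta L$. The second term obeys the same bound, by (22) and Lemma 1 applied to $z/\sqrt s$.

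For the third term, condition on everything except the coefficients in the slice. The matrix $\tilde A-\mathrm{Id}$ is a sum of Kronecker products whose norms add up to at most $1/2$. The Neumann series therefore expresses $\tilde P$ as a combination of Kronecker products of contractions, with coefficients of absolute sum at most $2$. By the triangle inequality, it suffices to bound the mean squared norm of each functional
$$
\Delta_i\mapsto(\tilde h\otimes\tilde v)^{\mathsf H}\Delta_i^{(i)}\tilde y .
$$
Here $\Delta_i^{(i)}$ acts on mode $i$ only. The vectors $\tilde h,\tilde v,\tilde y$ are the images of $h,v,y'$ under fixed Kronecker products of norm $\lesssim1$, so $\|\mathbb E\tilde v\tilde v^{\mathsf H}\|\lesssim s$.

Sum the mean squares over the $M^2$ matrix units $\Delta_i$. For $i=1$, the sum is $\lesssim s\|y'\|^2\lesssim s\bar M$. For $i\ge2$, it is $\lesssim sM\|(\tilde h^{\mathsf H}\otimes\mathrm{Id})\tilde y\|^2\lesssim s\bar M$, by (12) for $y'$. The Hanson–Wright inequality then bounds the norm of the whole functional $\Delta\mapsto z^{\mathsf H}\tilde By'$ by $\lambda^C\sqrt{s\bar M}$, with probability at least $1-N^{-5}$. Since
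$$
\sqrt{s\bar M}\lesssim(LM/S)\sqrt{S/L}\le\eta LM/S,
$$
this proves (24).

**Step 3: The gradient at the removed atom.**

Let $G$ be the gradient of the reduced cost with respect to the Hermitian matrix $A_1$, evaluated at $A'$. It is independent of $h$. Using (22), and Lemma 1 with $D=O(M^2)$, we get
$$
\|G\|_F\lesssim\eta L+M\sqrt L+M^2\lesssim L.
$$
Stationarity gives $\operatorname{tr}(GA_1')=0$, so $|\operatorname{tr}G|\le\|G\|_F\|A_1'-\mathrm{Id}\|_F\lesssim LM/\sqrt S$. By (20), with probability at least $1-N^{-5}$,
$$
|h^{\mathsf H}Gh|\lesssim\frac{|\operatorname{tr}G|+\|G\|_F}M\lesssim\frac L{\sqrt S}\le\eta LM/S. \tag{25}
$$

**Step 4: Exact recovery.**

Take $\Delta=(\hat A_i-\tilde A_i)$. The KKT conditions of the full and the reduced problems give
$$
\mathcal D(\hat A,y)[\Delta]\le0,\qquad\mathcal D(A',y')[\Delta]\ge(\hat\gamma_1[n]-s)\,h^{\mathsf H}Gh .
$$
By (21), $|\hat\gamma_1[n]-s|\lesssim|\Delta|$. Combining these with (23)–(25) yields $L|\Delta|^2\lesssim\eta L(M/S)|\Delta|$. Therefore,
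$$
|\hat\gamma_1[n]-\gamma_1^*[n]|\lesssim\eta M/S .
$$
Scaling $\hat\gamma_1$ to have $\ell_1$-norm $M$ multiplies it by $1+O(\lambda^C\eta)$. The error thus stays below $M/(2\kappa S)$, and the index $n$ is classified correctly. A union bound over all indices and modes proves part 3. ∎

## Appendix E: Proof of Theorem 4

Fix $\mathcal S_2,\dots,\mathcal S_I$, and fix $S$ disjoint pairs of indices in mode 1. Form $\mathcal S_1$ by choosing one index from each pair, independently and uniformly.

Given an estimate, decode each pair as the index $n$ whose slice $\{n\}\times\mathcal S_2\times\dots\times\mathcal S_I$ contains more estimated points, breaking ties arbitrarily. Each wrong pair contributes at least $S^{I-1}$ points to the symmetric difference of the supports. If a fraction $\phi$ of the pairs is wrong, then $\mathrm{SRR}\le1/(1+\phi)\le1-\phi/2$. Reliability therefore implies $\mathbb E\phi\le1/4$. This has two consequences [19].

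- By Fano's inequality for each pair, the mutual information between $\mathcal S_1$ and the data is at least $S(\log2-h_2(1/4))\ge S/8$, where $h_2$ is the binary entropy in nats.
- By Assouad's lemma, the average total variation distance between supports that differ in one pair is at least $1/2$.

We also use Pinsker's inequality, and the following bound for $\Sigma,\Sigma'\succeq\sigma^2\mathrm{Id}$, obtained by symmetrizing the divergence:
$$
\mathrm{KL}\big(\mathcal{CN}(0,\Sigma)\,\|\,\mathcal{CN}(0,\Sigma')\big)\le\sigma^{-4}\|\Sigma-\Sigma'\|_F^2. \tag{26}
$$

*First bound in (9).* The covariance of $y$ is $\sigma^2\mathrm{Id}+A_1^*\otimes A_{-1}^*$, with $\|A_1^*\|_F\le M$ and $\|A_{-1}^*\|_F\le L$. The possible matrices $A_1^*$ lie in a real space of dimension $M^2$. They therefore contain a Frobenius $(\sigma^2/L)$-net of size at most $(1+2\bar M/\sigma^2)^{M^2}$.

By (26), each law of $y$ is within divergence $1$ of the law at a net point. Comparing with the uniform mixture over the net, as in [20], bounds the mutual information by $1+M^2\log(1+2\bar M/\sigma^2)$. This gives the first bound.

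*Second bound in (9).* For $n\in\mathcal S_1$, let $\ell_n=(M/S)\,h_{1,n}^{\mathsf H}(A_1^*)^\dagger h_{1,n}$, so that $\sum_n\ell_n\le M$. In an eigenbasis of $A_{-1}^*$, the vector $y$ splits into $L$ independent Gaussian vectors. Deleting atom $n$ changes the whitened covariance of each in one direction, by a factor in $[1-\ell_n,1]$.

If $\ell_n\le1/2$, the divergence of the reduced law from the original one is at most $L(-\ell_n-\log(1-\ell_n))\le L\ell_n^2$. So their total variation distance is at most $2\sqrt L\,\ell_n$. This bound is trivial if $\ell_n>1/2$.

Two neighboring supports have the same reduced law. Their average distance is thus at most $4\sqrt L\,M/S$, which gives $S\le8M^{(I+1)/2}$.

*Proof of (10).* For neighboring supports, the difference of the covariances is $\bar M/K$ times a sum of $S^{I-1}$ independent centered matrices $hh^{\mathsf H}-h'h'^{\mathsf H}$. Each has squared Frobenius norm at most $2$. By (26), the expected divergence is at most $2\sigma^{-4}\bar M^2/S^{I+1}$.

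The expected total variation distance is therefore at most $\bar M/(\sigma^2S^{(I+1)/2})$. It must be at least $1/2$, which gives (10). ∎
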